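# Sharp Batch-Size and Round Thresholds for Exact Data Recovery in Sample-based and Feature-based Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Federated learning (FL) algorithms are often called private because the equations linking a client's messages to its data have infinitely many solutions. Cui, Li, and Ye base the security analysis of their mini-batch stochastic successive convex approximation (SSCA) algorithms on this hypothesis, without determining when it holds. This paper settles the question for their model, a two-layer swish network with $P$ inputs, $J$ hidden neurons, and $L$ classes. First, we prove a tight lower bound on the batch size $B$. For almost all weights and data, there are infinitely many solutions if and only if $B>J$ when $P>J$, and if and only if $BP>J(P+L-1)$ when $P\le J$. Otherwise, apart from one boundary case, a single aggregated gradient determines every feature and label of the batch. Next, we show that the hypothesis can hold while all but one coordinate of every sample is determined. Finally, we show that a passive server observing full-batch training with $B\ge P+L-1$ determines each local dataset after $\lfloor BP/(J(P+L-1))\rfloor+1$ rounds. The proofs rest on the Ax–Schanuel theorem.

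**Index Terms**—Federated learning, gradient inversion, identifiability, stochastic successive convex approximation, functional transcendence.

## I. Introduction

In FL, clients keep their samples and upload quantities computed from them, most often sums of gradients [2]. In sample-based FL the clients hold different samples, and in feature-based FL they hold different coordinates of the same samples. In both cases, summing over a mini-batch is expected to conceal the individual records.

Cui, Li, and Ye [1] turn this expectation into a criterion for their SSCA algorithms. They regard an upload as safe if infinitely many, or sufficiently many, batches would have produced it. A similar argument is used in [3]. The security statements in [1] are conditional on this criterion, so their reach depends on the solution set of the gradient equations.

Existing works study these equations in two ways. The first combines numerical attacks [4], [5] with counts of equations and unknowns [6]–[8]. In particular, Qian, Nassar, and Hansen [7] argue by counting and experiment that about $B$ hidden neurons suffice to recover $B$ samples. Zhang *et al.* [8] show, under rank assumptions, that having fewer parameters than unknowns gives local non-uniqueness. Such counts do not show that the equations are independent, and a rank computation cannot exclude a second solution far from the first.

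The second way proves recovery under additional structure. Wang, Lee, and Lei [9] give an efficient method for linearly independent samples. It uses a chosen weight distribution and a width exceeding the input dimension, and its error bound is positive at every finite width. The exact attacks in [10], [11] use the zeros of ReLU activations, which smooth activations lack. Amir *et al.* [12] prove that $2BP+1$ generic analytic neurons separate all multisets of $B$ points through their summed activations. That argument uses one equation per neuron, whereas a gradient supplies $P+L-1$.

Three questions therefore remain: 1) how large a batch the criterion requires, 2) whether meeting it protects the samples, and 3) how many rounds the protection lasts. We answer them for the network of [1] as follows.

- We find the exact batch size at which the solution set becomes infinite, for all $P$, $J$, and $L$, and prove global uniqueness below it. Width $J\ge B$ always suffices for uniqueness, and it is necessary when $P>J$.
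- We exhibit a range of batch sizes in which the criterion holds for all weights and data, although generically every label and hidden pre-activation is determined.
- We prove that the threshold holds in every round of the unconstrained SSCA algorithms, whose weights depend on the data. For full-batch training, we find the number of rounds that exposes a dataset.

To our knowledge, this is the first proof of global uniqueness up to the optimal batch size for a network with a smooth activation. The results concern what exact gradients determine. They give neither an efficient attack nor a tolerance to noise. Table I lists the notation.

| Notation | Description |
|---|---|
| $P,\ J,\ L$ | numbers of inputs, hidden neurons, and classes ($L\ge2$) |
| $I,\ B,\ T$ | numbers of clients, samples per batch, and observed rounds |
| $m=J(P+L-1)$ | dimension of the space containing one gradient |
| $H=TJ$ | number of neurons over all observed rounds |
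| $Z,\ Y$ | features and labels of a batch |
| $\Phi$ | aggregated gradients over the observed rounds |

*Table I. Key notation.*

## II. System Setting

A sample consists of features $z\in\mathbb R^P$ and a one-hot label $y\in\mathbb R^L$. Neuron $j$ has input weights $w_j\in\mathbb R^P$ and output weights $v_j\in\mathbb R^L$. With $S(u)=u/(1+e^{-u})$, define
$$u_j=w_j^\top z,\qquad o=\sum_{j=1}^J v_jS(u_j),\qquad Q=\operatorname{softmax}(o),\qquad r=Q-y .$$
The loss is $f=-y^\top\log Q$, and
$$\nabla_{w_j}f=(v_j^\top r)S'(u_j)\,z,\qquad \nabla_{v_j}f=S(u_j)\,r. \tag{1}$$
Since $r$ lies in $\mathcal V=\{r\in\mathbb R^L:\mathbf 1^\top r=0\}$, gradients lie in a space of dimension $m$.

For this network, both unconstrained algorithms of [1, Sec. V-A] take the form
$$\begin{aligned}
\bar\omega^{(t)}&=(1-\rho^{(t)})\bar\omega^{(t-1)}+\rho^{(t)}\Big(\big(1-\tfrac\lambda\tau\big)\omega^{(t)}-\tfrac1{2\tau}g^{(t)}\Big),\\
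\omega^{(t+1)}&=(1-\gamma^{(t)})\omega^{(t)}+\gamma^{(t)}\bar\omega^{(t)},
\end{aligned}\tag{2}$$
with $\bar\omega^{(0)}=0$. Here $g^{(t)}$ is a weighted sum of sample gradients at $\omega^{(t)}$, with weights fixed by the mini-batch indices. We allow any deterministic $\rho^{(t)},\gamma^{(t)}\in(0,1]$ and $0\le\lambda<\tau$. The choice $\rho^{(t)}=\gamma^{(t)}=1$ gives FedSGD [2].

Statements about training runs use the following assumption.

**Assumption 1 (Data and Initialization).** The labels are fixed, and the mini-batch indices are drawn independently of the features and of $\omega^{(1)}$. In addition, one of the following holds.

a) The features and $\omega^{(1)}$ have a joint density.

b) The features are fixed, some vector $a$ satisfies $a^\top z>0$ for every sample, and $\omega^{(1)}$ has a density.

Case b) covers every dataset of nonzero images with nonnegative pixels.

## III. Sample-based Federated Learning

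In this section, we first describe the solution set for generic weights and then pass to the weights produced by (2).

### A. Recovery at Generic Weights

*1) Problem Description:* A client uploads the summed gradient of one batch $Z=(z_n)_{n\le B}$, $Y=(y_n)_{n\le B}$ at $T$ models $\omega=(\omega^{(1)},\dots,\omega^{(T)})$. Number the neurons of all these models by $j=1,\dots,H$, and let $t(j)$ be the round of neuron $j$. Let $W\in\mathbb R^{H\times P}$ have rows $w_j^\top$, and let $V=(v_j)_{j\le H}$. Write $o_{nt},Q_{nt},r_{nt}$ for the quantities of sample $n$ in round $t$, and put
$$u_{nj}=w_j^\top z_n,\qquad \delta_{nj}=(v_j^\top r_{n,t(j)})S'(u_{nj}).$$
The server observes
$$\Phi(\omega;Z,Y)=\Big(\sum_n\delta_{nj}z_n,\ \sum_nS(u_{nj})\,r_{n,t(j)}\Big)_{j\le H}\in(\mathbb R^P\times\mathcal V)^H. \tag{3}$$
We call the two components the *input block* and the *output block* of neuron $j$.

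**Problem 1 (Batch Recovery).** Find all $Z'\in\mathbb R^{P\times B}$ and one-hot labels $Y'$ such that
$$\Phi(\omega;Z',Y')=\Phi(\omega;Z,Y). \tag{4}$$

Solutions that differ only in the order of the samples are identified. The criterion of [1] concerns $T=1$. Restricting to one-hot labels is necessary for it to be meaningful, since the real label vectors $y+cQ$, $c\in\mathbb R$, all give the same gradient with unchanged features.

Define
$$B^\star=H+(L-1)\max\{1,H/P\}. \tag{5}$$

**Theorem 1 (Solutions of Problem 1).** Fix $P,J,L,T,B$, and $Y$. For Lebesgue-almost every $(\omega,Z)$, the following hold.

i) If $B<B^\star$, every solution satisfies $Y'=Y$ and $WZ'=WZ$ after reordering. These solutions form an affine space of dimension $(P-H)_+(B-H)_+$. In particular, the solution is unique if also $P\le H$ or $B\le H$.

ii) If $B\ge B^\star$, the Jacobian of $\Phi$ with respect to $Z$ has rank $Tm$. Thus the solutions near $(Z,Y)$ form a manifold of dimension $BP-Tm$. If this number is zero, Problem 1 has finitely many solutions.

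iii) If $B\ge B^\star+1$, then for each $n$, every vector sufficiently close to $z_n$ is the $n$-th feature vector of some solution.

If $B\le P$, the same conclusions hold for *every* $Z$ with linearly independent columns, for almost every $\omega$.

*Proof:* See Appendix A. ∎

*2) Security Analysis:* Take $T=1$. By Theorem 1, the solution set is generically infinite exactly when
$$B>\begin{cases}J,&P>J,\\ J(P+L-1)/P,&P\le J.\end{cases}\tag{6}$$
If (6) fails, there is generically only one solution, except possibly when $P\le J$ and $BP=m$. Relaxing "infinitely many" to "sufficiently many" therefore lowers the required batch size by at most one.

**Remark 1 (Infinitely Many Solutions Do Not Ensure Privacy).** Let $P>J$ and $J<B\le J+L-2$. The criterion then holds for all weights and all batches, by (17) in Appendix A. Yet generically every label and every vector $Wz_n$ is determined. If $P=J+1$, each sample is known up to a multiple of one known vector. The batch in this example can be arbitrarily large when $L$ is large.

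**Remark 2 (Comparison With Equation Counting).** Counting predicts the threshold $J(P+L-1)/P$. By (6), this is correct for $P\le J$. For $P>J$ it is too large by the factor $1+(L-1)/P$.

### B. Recovery During Training

The iterates of (2) depend on the data, so they could a priori fall in the exceptional set of Theorem 1. The next theorem excludes this.

**Theorem 2 (Recovery From One Round).** Suppose Assumption 1 holds. Almost surely, for every round $t$ and every batch of distinct samples from the dataset, the conclusions of Theorem 1 with $T=1$ hold at $\omega^{(t)}$. In case b), this applies to the batches whose feature vectors are linearly independent.

*Proof:* See Appendix B. ∎

**Remark 3 (Encrypted Aggregation).** Anyone who sees the successive global models can solve (2) for $g^{(t)}$. For equal local dataset sizes, $g^{(t)}$ is a known multiple of the gradient of the pooled batch of $IB$ samples. Hence, if $IB\le J$ and Theorem 2 applies to that batch, each client's view determines it even when all uploads are encrypted.

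A large batch satisfies (6) in each round separately. However, the equations accumulate when the batch is reused.

**Theorem 3 (Recovery From Several Rounds).** Suppose Assumption 1a) holds. Let each of $I\ge2$ clients hold $B\ge P+L-1$ samples and use all of them in every round. Put
$$T^\star=\Big\lfloor\frac{BP}{J(P+L-1)}\Big\rfloor+1 .$$
Almost surely, the first $T^\star$ rounds determine every client's dataset uniquely. For $T<T^\star$, the datasets near the true one that reproduce a client's first $T$ uploads form a manifold of dimension $BP-Tm$.

*Proof:* See Appendix C. ∎

Thus each round before $T^\star$ removes $m$ dimensions of uncertainty, the most that a gradient can remove.

## IV. Feature-based Federated Learning

In the feature-based algorithm of [1], all clients use a common batch. Each uploads the gradient for the input weights attached to its own features, and one also uploads the gradient for the output weights. Together, these messages are (3) with $T=1$.

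**Theorem 4 (Recovery in Feature-based FL).** The conclusion of Theorem 2 holds for the feature-based algorithm, for any number of clients and any partition of the features. In particular, if $B\le J$, one round determines the labels and all clients' features of each batch covered by that conclusion.

*Proof:* See Appendix B. ∎

Hence the server-side hypothesis in [1, Sec. IV-A] is also governed by (6), and splitting the features among more clients does not weaken this requirement.

## V. Application Examples

The experiments in [1] use $P=784$, $J=128$, $L=10$, and $I=10$. Table II evaluates Theorem 1 for one round.

| Batch size | What one generic gradient leaves unknown |
|---|---|
| $B\le128$ | only the order of the samples |
| $129\le B\le136$ | an affine space of dimension $656(B-128)$, on which labels and all $Wz_n$ are constant |
| $B\ge138$ | any one feature vector can be varied freely in a neighborhood |

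*Table II. Thresholds for the network used in [1].*

Both the sample-based and the feature-based experiments include $B=10$ and $B=100$. With nonnegative pixel values and a random initialization having a density, Theorems 2 and 4 show that every linearly independent batch of these sizes is determined in the round in which it is used.

The remaining sample-based experiment uses full batches with $B=6000$. At these dimensions $m=101{,}504$ and $BP=4{,}704{,}000$. For data with a density, Theorem 3 leaves a local solution manifold of dimension $34{,}816$ after 46 rounds and a single solution after 47. The experiment runs for 1000 rounds.

## VI. Conclusions

We determined when aggregated gradients of a two-layer swish network identify the data. The bound (6) is the exact generic range of the infinite-solution hypothesis in [1]. Satisfying it need not conceal the samples, and full-batch training loses the protection after $T^\star$ rounds. Deeper networks, uniqueness in the boundary case $P\le J$, $BP=m$, and the conditioning of recovery near the threshold remain open.

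## Appendix A: Proof of Theorem 1

We use two standard facts. A nonzero real-analytic function on a connected open set vanishes only on a null set. Consequently, an analytic map on such a set that is a submersion at one point pulls null sets back to null sets.

Adding a multiple of $\mathbf 1$ to $v_j$ does not change $\Phi$. We therefore normalize the last entry of each $v_j$, and hence of each $o_{nt}$, to zero. Put $D=Tm$. Until the last part of this appendix, **assume $P\le H$**. Then $B<B^\star$ is equivalent to $BP<D$.

The proof shows that a second solution would survive infinitesimal perturbations of the exponential function. This forces its pre-activations and logits to be affine functions of the true ones, which is possible only for a reordering. The comparison of tangent spaces follows the Terracini-type arguments used for tensors [15]. The degeneration in Lemma 2 is in the spirit of [16], and the use of derivations comes from [13], [14].

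We begin with the preliminary results.

**Lemma 1.** Let $U\subset\mathbb R^M$ be open and connected, with coordinates $a$. Let $b_1,\dots,b_k$ be analytic on $U$ and linearly independent over $\mathbb Q$ modulo constants. Then $\mathbb R(a,b,e^b)$ has transcendence degree at least $k$ over $\mathbb R(a)$.

*Proof:* Ax's theorem [13, Thm. 3] states that, for such functions,
$$\operatorname{trdeg}_{\mathbb R}\mathbb R(b,e^b)\ge k+\operatorname{rank}(\partial b/\partial a).$$
Choose reals $\theta_i$ successively so that appending $\theta_1a_1,\dots,\theta_Ma_M$ preserves independence. Each choice excludes only countably many values. The enlarged list gives transcendence degree at least $k+2M$. Removing the $M$ functions $e^{\theta_ia_i}$ leaves at least $k+M$ over $\mathbb R$. ∎

Call $u_{nj}$ and $o_{ntl}$ ($l<L$) the *exponents*, and list them as $x=(x_1,\dots,x_{k_0})$. They are linearly independent modulo constants. Indeed, setting $V=0$ in a relation shows that the constant and the coefficients of the $u_{nj}$ vanish. The coefficient of $v_{jl}$ is then a relation among $S(w_j^\top z_1),\dots,S(w_j^\top z_B)$, which must be trivial.

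Since $x\in\mathbb R(\omega,Z,e^x)^{k_0}$, Lemma 1 shows that the functions $e^{x_i}$ are algebraically independent over $\mathbb R(\omega,Z)$. Put $s_{nj}=1/(1+e^{-u_{nj}})$. The $k_0$ functions $s_{nj}$ and $r_{ntl}$ ($l<L$) generate the same field. Hence:

$$\text{a polynomial in }(\omega,Z,s,r)\text{ that vanishes as a function of }(\omega,Z)\text{ is the zero polynomial.}\tag{7}$$

Define the polynomials
$$S_0=us,\qquad S_1=s+us(1-s),\qquad S_2=s(1-s)\big(2+u(1-2s)\big),$$
$$\dot S_0=us(1-s),\qquad \dot S_1=s(1-s)\big(1+u(1-2s)\big).$$
At $s=1/(1+e^{-u})$, the first three equal $S,S',S''$.

Consider a field of quotients of analytic functions that contains $\mathbb R(\omega,Z,e^x)$, and a derivation $\partial$ of it that vanishes on $\mathbb R(\omega)$. Such a derivation need not respect exponentials. For an exponent $b$, define its defect
$$\varepsilon(b)=e^{-b}\,\partial e^b-\partial b .$$
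The Leibniz rule gives $\partial s=s(1-s)(\partial u+\varepsilon(u))$ and
$$\begin{aligned}
\partial S_i&=S_{i+1}\,\partial u+\dot S_i\,\varepsilon(u),\qquad i=0,1,\\
\partial r&=(\operatorname{diag}Q-QQ^\top)\big(\partial o+\varepsilon(o)\big).
\end{aligned}\tag{8}$$
Substituting into (3), we obtain
$$\partial\Phi=A\,\partial Z+E\,\varepsilon(x). \tag{9}$$
Here $A$ is the ordinary $D\times BP$ Jacobian and $E$ is a $D\times k_0$ matrix. Their entries are polynomials in $(\omega,Z,s,r)$. The same calculation applies when $Z$ is replaced by any analytic function $Z'$.

**Lemma 2.** Over the field of quotients of analytic functions of $(\omega,Z)$:

i) $\operatorname{rank}A=\min\{BP,D\}$.

ii) If $BP<D$ and $c\in\mathbb Q^{k_0}\setminus\{0\}$, then $\operatorname{rank}[A,\ Ec]=BP+1$.

*Proof:* By (7), we may treat $s_{nj}\in\mathbb R$ and $r_{nt}\in\mathcal V$ as free variables, with $Q_{nt}=y_n+r_{nt}$. Only lower bounds on the ranks are needed. We may therefore specialize variables, rescale rows and columns, and pass to limits.

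*Step 1: Decoupling the neurons.* Replace $V$ by $\theta V$, divide the rows of all input blocks by $\theta$, and let $\theta\to0$. This removes the terms containing $\partial o$ in (8), which carry an extra factor $\theta$. The column for moving sample $n$ in direction $\xi$ becomes, at neuron $j$,
$$\Big((v_j^\top r)\big(S_1\xi+S_2\,(w_j^\top\xi)\,z_n\big),\ \ S_1\,(w_j^\top\xi)\,r\Big). \tag{10}$$
Here $r=r_{n,t(j)}$, and the $S_i$ are evaluated at $(u_{nj},s_{nj})$.

Let $c_{nj}$ be the entry of $c$ belonging to $u_{nj}$. Let $\hat c_{nt}\in\mathbb Q^L$ collect the entries belonging to $o_{nt}$, with last entry zero. At neuron $j$, the column $Ec$ becomes
$$\sum_n\Big[c_{nj}\big((v_j^\top r)\dot S_1z_n,\ \dot S_0r\big)+\big((v_j^\top h)S_1z_n,\ S_0h\big)\Big],$$
where $h=(\operatorname{diag}Q-QQ^\top)\hat c_{n,t(j)}$ and $Q=y_n+r$.

*Step 2: Isolating one sample.* This step is needed only for ii). Renumber the samples so that sample 1 has a nonzero entry of $c$. Replace every $r_{1t}$ by $\theta r_{1t}$ and let $\theta\to\infty$. The columns (10) of sample 1 are merely multiplied by $\theta$, and the terms of the other samples do not change. For sample 1 we have $h=-\theta^2(r^\top\hat c_{1t})\,r+O(\theta)$.

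Divide the last column by $\theta^2$ if some $\hat c_{1t}\neq0$, and by $\theta$ otherwise. Its limit at neuron $j$ is
$$\kappa_j\big((v_j^\top r)\,\alpha\,z_1,\ \beta\,r\big), \tag{11}$$
where, in the two cases respectively,
$$(\kappa_j,\alpha,\beta)=(-r^\top\hat c_{1,t(j)},\,S_1,\,S_0)\quad\text{or}\quad(c_{1j},\,\dot S_1,\,\dot S_0).$$
A nonzero $\hat c_{1t}$ is not a multiple of $\mathbf 1$. In both cases, therefore, some neuron $j_0$ has $\kappa_{j_0}\ne0$ for generic $r$.

*Step 3: Assigning samples to neurons.* Give the samples, in turn, $P$ consecutive neurons each, in cyclic order. As $P\le H$, sample $n$ receives a set $\mathcal J_n$ of $P$ distinct neurons. Keep the first $\min\{BP,D\}$ pairs $(n,j)$ of this list. Each neuron occurs in at most $P+L-1$ kept pairs.

In case ii), some neuron occurs at least once and at most $P+L-2$ times. To see this, take any used neuron if $BP<H$, and a least used neuron otherwise. By relabeling the pattern, we may assume that this neuron is $j_0$ and that $j_0\in\mathcal J_1$.

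Mark each kept pair as *input* or *output*, filling the output marks of each neuron first and starting with sample 1. We can thus arrange that:

- all pairs of sample 1 are output pairs;
- each neuron has at most $P$ input pairs and at most $L-1$ output pairs;
- in case ii), neuron $j_0$ has at most $P-1$ input pairs.

*Step 4: Degeneration.* Replace $V$ by $R^{-5}V$. Set $s_{nj}=0$ unless $(n,j)$ is kept, so that (10) and (11) vanish at all other pairs. For $n\ge2$, set $s_{nj}=R^6$ on input pairs and $s_{nj}=R^4$ on output pairs. Fix all remaining variables generically, and let $R\to\infty$.

For a kept pair $(n,j)$, choose $\xi$ with $w_j^\top\xi=1$ and $w_{j'}^\top\xi=0$ for $j'\in\mathcal J_n\setminus\{j\}$. For large $s$ we have $S_1\sim-us^2$ and $S_2\sim2us^3$. The column (10) thus behaves as follows.

- For an input pair, its leading term has order $R^{13}$ and is a multiple of $z_n$ in input block $j$. All other terms are $O(R^{12})$.
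- For an output pair with $n\ge2$, its leading term has order $R^8$ and is a multiple of $r_{n,t(j)}$ in output block $j$. All other terms are $O(R^7)$.
- For $n=1$, it converges to $S_1r_{1,t(j)}$ in output block $j$.

After normalization, each limiting column is supported on one block. An input block receives at most $P$ generic vectors of $\mathbb R^P$, and an output block at most $L-1$ generic vectors of $\mathcal V$. The limiting columns are therefore independent, which proves i).

For ii), choose $\eta$ with $w_j^\top\eta=\kappa_j\beta/S_1$ for all $j\in\mathcal J_1$. Subtract from (11) the column (10) of sample 1 in direction $\eta$. All output blocks cancel. The input blocks equal $R^{-5}p_j$, where $p_j$ depends only on the fixed weights and the variables of sample 1. For $j\in\mathcal J_1$,
$$w_j^\top p_j=\frac{\kappa_j\,v_j^\top r}{S_1}\Big[u\alpha S_1-(S_1+uS_2)\beta\Big].$$
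The bracket equals $u^2s^2(1-s)(us-1)$ in the first case of Step 2 and $-u^2s^2(1-s)$ in the second. Hence $p_{j_0}\ne0$.

The other limiting columns place at most $P-1$ generic vectors $z_n$, $n\ge2$, in input block $j_0$. Their span does not contain $p_{j_0}$. So the last column, multiplied by $R^5$, is independent of them. ∎

**Lemma 3.** Let $Z'$ be an analytic function of $(\omega,Z)$ on a ball $U$, satisfying (4) with fixed labels $Y'$. Suppose its exponents satisfy $x'=qx+\text{const}$ for a constant matrix $q$. Then $(Z',Y')$ is a reordering of $(Z,Y)$.

*Proof:* The formula for $x'$ extends $u'$, $o'$, and $r'=\operatorname{softmax}(o')-y'$ analytically to all $(\omega,Z)$. The following identities hold on $U$, and hence everywhere:
$$o'_{nt}=\sum_{j:\,t(j)=t}v_jS(u'_{nj}), \tag{12}$$
$$\sum_nS(u'_{nj})\,r'_{n,t(j)}=\sum_nS(u_{nj})\,r_{n,t(j)}, \tag{13}$$
$$\sum_n(v_j^\top r'_{n,t(j)})S'(u'_{nj})\,u'_{nj'}=\sum_n\delta_{nj}\,u_{nj'}. \tag{14}$$
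The last is input block $j$ of (4) multiplied by $w_{j'}^\top$.

Write $u'_{nj}=\ell_{nj}+\mu_{nj}$, where $\ell_{nj}$ is an affine function of the $u$'s and $\mu_{nj}$ is a linear combination of the $o$'s. Then $\ell_{nj}$ is independent of $V$, and $\mu_{nj}$ is linear in $V$. Likewise $o'$ is affine in $V$, and by (12) it vanishes at $V=0$.

First, differentiate the first entry of (12) with respect to $v_{j1}$ at $V=0$. This gives
$$S(\ell_{nj})=\sum_{k=1}^Bc_kS(u_{kj}),$$
with constants $c_k$ that depend only on $n$ and $t(j)$. Setting $Z=0$ shows that $\ell_{nj}$ has no constant term, since $S$ vanishes only at zero. As $S(u)=u/2+u^2/4+O(u^4)$, the terms of degrees one and two in $Z$ give
$$\ell_{nj}=\sum_kc_ku_{kj},\qquad\Big(\sum_kc_ku_{kj}\Big)^2=\sum_kc_ku_{kj}^2 .$$
So $(c_k)$ is zero or a standard basis vector.

At $V=0$, (13) reads
$$\sum_nS(\ell_{nj})(\mathbf 1/L-y'_n)=\sum_kS(u_{kj})(\mathbf 1/L-y_k).$$
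Every $k$ occurs on the right with a nonzero coefficient, so it must be selected by some $n$. There is thus a permutation $\pi_t$ for each round such that
$$\ell_{nj}=u_{\pi_{t(j)}(n),\,j},\qquad y'_n=y_{\pi_t(n)} .$$

Next, replace $V$ by $\theta V$ in the first entry of (12) and divide by $\theta$. The left side does not depend on $\theta$. Differentiating twice at $\theta=0$ gives
$$\sum_{j:\,t(j)=t}v_{j1}S''(\ell_{nj})\,\mu_{nj}^2=0 .$$
Since $S''(0)=1/2$, all coefficients are positive on a nonempty open set. Each $\mu_{nj}$ vanishes there, and hence identically. It follows that $r'_{nt}=r_{\pi_t(n),t}$.

Finally, we show that all $\pi_t$ agree. Suppose $\pi_t(n)=k_1\ne k_2=\pi_{t'}(n)$. In (14), take $j$ from round $t$ and $j'$ from round $t'$, and set all feature vectors except $z_{k_2}$ to zero. We obtain
$$(\delta_{k_1j}-\delta_{k_2j})\,u_{k_2j'}=0 .$$
For generic weights, this makes $\delta_{k_2j}$ constant in $z_{k_2}$. But it is nonzero at $z_{k_2}=0$ and tends to zero as $u_{k_2j}\to-\infty$, a contradiction.

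Therefore $Wz'_n=Wz_{\pi(n)}$ for one permutation $\pi$. Since $W$ is injective on a dense set, $z'_n=z_{\pi(n)}$. ∎

**Uniqueness for $P\le H$.** Let $BP<D$, and fix one of the finitely many label lists $Y'$. Consider the triples $(\omega,Z,Z')$ that satisfy (4) and are not reorderings. They form an analytic subset of an open set, and so a countable union of analytic submanifolds [17].

Suppose that their projection to $(\omega,Z)$ is not null. By Sard's theorem, the projection is a submersion at some point of one of these submanifolds. Hence there is an analytic solution $Z'(\omega,Z)$ on a ball $U$ that is nowhere a reordering. By Lemma 2, we may shrink $U$ so that $A$ has rank $BP$ throughout.

Let $x',A',E'$ be the quantities belonging to $(Z',Y')$. Differentiating (4) in $Z$ gives $A'\,(dZ'/dZ)=A$. So $A'$ has rank $BP$ and the same column space as $A$.

Set $K=\mathbb R(\omega,Z)$ and $F=K(Z',e^x,e^{x'})$. Using entries of $x'$, extend $x$ to a basis $b=(b_1,\dots,b_k)$ of the rational span of $x$ and $x'$ modulo constants. Then
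$$x'=[\,q_1\ \ q_2\,]\,b+\text{const},$$
with rational matrices $q_1,q_2$, where $q_1$ is $k_0\times k_0$.

An integer relation among exponents modulo constants gives a multiplicative relation among their exponentials, and so the same linear relation among their defects. Thus every derivation $\partial$ of $F$ over $K$ satisfies $\varepsilon(x')=[q_1\ q_2]\,\varepsilon(b)$. Applying $\partial$ to (4) and using (9), we get
$$E\,\varepsilon(x)=A'\,\partial Z'+E'\,[\,q_1\ \ q_2\,]\,\varepsilon(b). \tag{15}$$

The $F$-linear map $\partial\mapsto\varepsilon(b)\in F^k$ is injective. Indeed, if $\varepsilon(b)=0$, then (15) gives $\partial Z'=0$. It follows in turn that $\partial$ annihilates $u$, $e^u$, $o$, $e^o$, and their primed versions, so $\partial=0$.

The space of derivations of $F$ over $K$ has dimension $\operatorname{trdeg}_KF$, which is at least $k$ by Lemma 1. The map is therefore onto, and $\varepsilon(b)$ in (15) is arbitrary. Writing bars for reduction modulo the common column space of $A$ and $A'$, we conclude that
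$$\bar E=\bar E'q_1,\qquad \bar E'q_2=0. \tag{16}$$

By Lemma 2 ii), $\bar E$ annihilates no nonzero rational vector. Hence the rational matrix $q_1$ is invertible. Then $\bar Eq_1^{-1}q_2=0$, so $q_2=0$. Thus $x'=q_1x+\text{const}$, and Lemma 3 contradicts the choice of $Z'$.

This proves statement i) for $P\le H$. The rank claim in statement ii) is Lemma 2 i).

**The case $P>H$.** For any $P$ and any invertible $G\in\mathbb R^{P\times P}$, the substitution $(W,Z)\mapsto(WG^{-1},GZ)$ multiplies the input blocks by $G$ and preserves the output blocks. It therefore maps solution sets to solution sets. In particular, the results for $P=H$ hold with $W$ equal to the identity, for almost every $(V,Z)$.

Now let $P>H$ and $\operatorname{rank}W=H$. Multiplying the input blocks of (4) by $W$ gives this square problem with data $WZ$. The map $(W,V,Z)\mapsto(V,WZ)$ is a submersion, so the square results apply almost everywhere.

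If $B<B^\star=H+L-1$, they give $Y'=Y$ and $WZ'=WZ$ after reordering. With these labels and pre-activations, (4) is equivalent to
$$z'_n-z_n\in\ker W\quad(n\le B),\qquad\sum_n\delta_{nj}(z'_n-z_n)=0\quad(j\le H). \tag{17}$$
For all weights and data, (17) defines an affine space of solutions of dimension at least $(P-H)(B-H)_+$.

Equality holds when $W$ and $(\delta_{nj})$ have full rank, which is the case almost everywhere. To check the latter matrix, take $u_{nn}=0$ for $n\le\min\{B,H\}$ and let all other $u_{nj}\to-\infty$. The limit is diagonal, with entries $v_n^\top(\mathbf 1/L-y_n)/2$, which are generically nonzero. This proves i).

If $B\ge B^\star$, the square problem has a surjective Jacobian. Variations within $\ker W$ leave its equations unchanged. They also map onto the $\ker W$ components of the input blocks, because $(\delta_{nj})$ has rank $H$. So the full Jacobian is surjective, as claimed in ii).

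**The remaining claims.** Suppose $B\ge B^\star$ and $BP=D$. For almost every $\omega$, the map $Z\mapsto\Phi(\omega;Z,Y)$ pulls null sets back to null sets. By Sard's theorem, its value at almost every $Z$ is a regular value of $\Phi(\omega;\cdot,Y')$ for every $Y'$. All solutions are then isolated. The real exponential field is o-minimal [18], so a discrete set defined by polynomials and exponentials is finite. This completes ii).

For iii), apply ii) to the other $B-1$ samples and use the implicit function theorem.

Finally, let $B\le P$. By Fubini's theorem, the conclusions hold for almost every $\omega$ at some $Z_0$ with independent columns. Every $Z$ with independent columns equals $GZ_0$ for an invertible $G$, and the substitution above transfers the conclusions to $Z$. ∎

## Appendix B: Proofs of Theorem 2 and Theorem 4

Both algorithms have the form (2), so one argument covers them. Condition on the batch indices. Then $\omega^{(t)}$ is an analytic function of $\omega^{(1)}$ and of the matrix $X$ of all features. If all gradients vanish, (2) gives $\omega^{(t)}=c_t\omega^{(1)}$. Induction shows that $c_t>0$, because $\lambda<\tau$.

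In case a), all gradients (1) vanish identically in $\omega$ at $X=0$. The map $(\omega^{(1)},X)\mapsto(\omega^{(t)},X)$ therefore has a nonsingular Jacobian there. Hence $(\omega^{(t)},X)$ has a density.

In case b), let $\omega_\theta$ have $w_j=-\theta a$ and $v_j=0$ for all $j$. The functions $S,S',S''$ tend to zero at $-\infty$. For each fixed $c>0$, the gradient and Hessian of every sample loss thus tend to zero as $\theta\to\infty$, uniformly on the unit ball around $c\,\omega_\theta$. Starting from $\omega^{(1)}=\omega_\theta$, induction gives
$$\omega^{(t)}=c_t\omega_\theta+o(1),\qquad d\omega^{(t)}/d\omega^{(1)}\to c_t\,\mathrm{Id}.$$
The Jacobian is nonsingular for large $\theta$, so $\omega^{(t)}$ has a density.

In each case, the relevant exceptional set of Theorem 1 has probability zero. A countable union over rounds and batches completes the proof. ∎

## Appendix C: Proof of Theorem 3

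If $TJ<P$, then $B\ge P+L-1$ gives both $B\ge B^\star$ and $BP>Tm$. If $TJ\ge P$, then $B^\star=Tm/P$. Hence $B\ge B^\star$ for all $T<T^\star$, while $B<B^\star$ and $P\le TJ$ for $T=T^\star$.

We take each $v_j$ modulo $\mathbf 1$. This is compatible with (2) and identifies the weight space with the $m$-dimensional gradient space. Let $Z_i$ be the features of client $i$. We show by induction on $T\le T^\star$ that
$$(\omega^{(1)},\dots,\omega^{(T)},Z_i)\ \text{has a density for every } i. \tag{18}$$
The case $T=1$ is Assumption 1a).

Suppose (18) holds for some $T<T^\star$. Fix $i$ and another client $k$. Apply (18) and Theorem 1 ii) to client $k$. Almost surely, the derivative of its first $T$ uploads with respect to $Z_k$, with the models held fixed, is surjective.

At such a point, prescribe arbitrary first-order variations of $\omega^{(2)},\dots,\omega^{(T+1)}$, with $\omega^{(1)}$ fixed. Recursion (2) is triangular in the gradients, with nonzero diagonal coefficients $-\gamma^{(t)}\rho^{(t)}/(2\tau)$. It therefore determines the required variations of $g^{(1)},\dots,g^{(T)}$.

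Subtract from each of them the variation caused by the prescribed change of $\omega^{(t)}$. By surjectivity, a single variation of $Z_k$ supplies all $T$ remainders. By induction on $t$, it produces exactly the prescribed variations of the models.

The analytic map
$$(\omega^{(1)},Z_1,\dots,Z_I)\mapsto(\omega^{(1)},\dots,\omega^{(T+1)},Z_i)$$
is thus a submersion at some point, which proves (18) for $T+1$.

By (18), Theorem 1 applies almost surely along the trajectory. Statement ii) gives the dimension for $T<T^\star$, and statement i) gives uniqueness at $T^\star$. ∎
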